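# Sharp estimates relating the Krasnoselskii iterative process to minimum norm and regularized solutions of monotone potential equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the process $j_px_{n+1}=j_px_n-\tau Ax_n$, $x_0=0$, for a bounded monotone potential mapping $A$ on a smooth Banach space whose duality mapping $j_p$, $p\ge2$, is uniformly monotone. Under a step size condition, we determine the closure of the set of possible limits for every solution set contained in a closed hyperplane. In each such space of dimension at least two, the ratio of the norm of the limit to the minimum norm of a solution has supremum exactly $p/(p-1)$. For vanishing step size, we find the best constants, over this class of spaces, comparing the norm of an iterate with that of the corresponding Tikhonov regularized solution. In a Hilbert space, with $p=2$, an $L$-Lipschitzian $A$ and $\tau\le1/L$, the iterate lies in a solid cardioid whose cusp is the regularized solution. In dimension at least two, the iterates fill this cardioid densely as the mapping and the number of steps vary. In particular, the ratio of the two norms lies between $\sqrt{2/3}$ and $3$, and both constants are optimal.

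**MSC:** 47H05; 47J25; 47J06

**Keywords:** Krasnoselskii iteration; duality mapping; minimum norm solutions; Tikhonov regularization; mirror descent; sharp constants

## 1 Introduction and preliminaries

Let $X$ be a real uniformly convex Banach space with a Gateaux differentiable norm. Fix $p\ge2$ and put $q=p/(p-1)$. The generalized duality mapping $j=j_p:X\to X^*$ is determined by $\langle jx,x\rangle=\|x\|^p$ and $\|jx\|=\|x\|^{p-1}$. Throughout the paper we assume that, for some $\alpha>0$,

$$\langle jx-jy,x-y\rangle\ge\alpha\|x-y\|^p,\quad\forall x,y\in X.\tag{1.1}$$

By [1], this holds exactly when the modulus of convexity satisfies $\delta_X(\varepsilon)\ge c\varepsilon^p$ for some $c>0$. Thus every $p\ge2$ is allowed in a Hilbert space, and every $p\ge\max\{2,r\}$ is allowed in $L^r$ and $\mathring W^{(1)}_r$, $1<r<\infty$.

The mapping $j$ is a norm-to-weak continuous bijection, and $j^{-1}$ is the derivative of the strictly convex function $\|\cdot\|^q/q$ on $X^*$ (see, for example, [2]). From (1.1),

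$$\|j^{-1}v-j^{-1}w\|\le\bigl(\|v-w\|/\alpha\bigr)^{q-1}.\tag{1.2}$$

We write $H$ for a real Hilbert space, $(\cdot,\cdot)$ for its inner product, and $d_S$ for the distance to a set $S$.

**Definition 1.1** The class $\mathcal P(X)$ of bounded monotone potential mappings consists of the mappings $A:X\to X^*$ that are bounded on bounded sets and are the Gateaux derivative $F'$ of a continuous convex function $F$.

We consider the equation $Ax=0$, a right-hand side being absorbed into $A$. If $S=A^{-1}0$ is nonempty, then $x^\dagger$ denotes its element of minimum norm. The process to be studied is

$$jx_{n+1}=jx_n-\tau Ax_n,\quad n\ge0,\qquad x_0=0.\tag{1.3}$$

For $X=H$ and $p=2$ it is the Krasnoselskii iteration [3] for $I-A$. In general it is a form of mirror descent [4]. We denote by $x_n(t)$ the $n$th iterate obtained with $\tau=t/n$.

Saddeek and Ahmed [5] studied the weak convergence of a related process and applied it to filtration problems. Saddeek [6, Theorem 3.1] then asserted that, for a class of pseudomonotone potential mappings, the recursion in (1.3) converges strongly to $x^\dagger$. This cannot hold for arbitrary starting points, since every solution is stationary. Nor is any estimate in terms of $\|x^\dagger\|$ possible without monotonicity: on the real line, a nonexpansive function that vanishes at $-\varepsilon$ and $1$ and is negative between them sends (1.3), with $\tau\le1$, to $1$. There remains the question of what the process selects when it starts at the origin and $A$ is monotone.

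For least squares potentials of linear equations, and suitable step sizes, the answer is $x^\dagger$ (Schöpfer, Louis and Schuster [7]). For general convex potentials, examples in [8, 9] show that gradient descent may select another solution. On the other hand, the Tikhonov regularized solution $u_t$, defined for $t>0$ by

$$ju_t+tAu_t=0,\tag{1.4}$$

converges strongly to $x^\dagger$ as $t\to\infty$ whenever $S\ne\emptyset$ (see [10]). It is the unique minimizer of $\|\cdot\|^p/p+tF$. One would therefore like to know how far (1.3) can depart from $u_t$ at finite times, as well as from $x^\dagger$ in the limit.

Recently, Wu, Bartlett, Telgarsky and Yu [11] proved in the Euclidean setting, for an $L$-Lipschitzian $A$, $\tau\le1/L$ and $t=n\tau$, that

$$\|x_n-u_t\|\le\tfrac1{\sqrt2}\|x_n\|,\qquad(2-\sqrt2)\|u_t\|\le\|x_n\|\le(2+\sqrt2)\|u_t\|.\tag{1.5}$$

In continuous time, two-sided comparisons of this kind, with upper constant $3$, are classical in the theory of interpolation classes of monotone operators (see [12]).

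We shall use the Bregman distance $D(z,x)=\|z\|^p/p-\langle jx,z\rangle+\|x\|^p/q$. Integration of (1.1) along a segment gives

$$\frac\alpha p\|z-x\|^p\le D(z,x)\le D(z,x)+D(x,z)=\langle jz-jx,z-x\rangle.\tag{1.6}$$

The following lemmas are known. In the first three, $A=F'\in\mathcal P(X)$ and $\{x_n\}$ is given by (1.3).

**Lemma 1.1** *For all $z\in X$, with $K=\alpha^{1-q}/q$,*

$$D(z,x_{n+1})=D(z,x_n)-\tau\langle Ax_n,x_n-z\rangle+D(x_n,x_{n+1}),\tag{1.7}$$

$$D(x_n,x_{n+1})\le K\tau^q\|Ax_n\|^q.\tag{1.8}$$

*Proof* The identity follows by expanding $D$. The number $D(x_n,x_{n+1})$ is the first order Taylor remainder of $\|\cdot\|^q/q$ at $jx_n$ with increment $-\tau Ax_n$. Hence (1.2) gives (1.8). □

**Definition 1.2** Let $S\neq\emptyset$. The step size $\tau$ is *admissible* if $D(x_n,x_{n+1})\le\tau(F(x_n)-\min F)$ for all $n$.

**Lemma 1.2** (cf. [13]) *Suppose that $j-\tau A$ is monotone, as is the case when $X=H$, $p=2$, $A$ is $L$-Lipschitzian and $\tau\le1/L$. Then $n\tau(F(x_n)-F(z))\le D(z,0)$ for all $z$, and $\tau$ is admissible if $S\ne\emptyset$.*

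*Proof* The convexity of $\|\cdot\|^p/p-\tau F$ gives
$$\tau\bigl(F(x_{n+1})-F(x_n)-\langle Ax_n,x_{n+1}-x_n\rangle\bigr)\le D(x_{n+1},x_n).$$
By the equality in (1.6), this means that $D(x_n,x_{n+1})\le\tau(F(x_n)-F(x_{n+1}))$, which implies admissibility. It also shows that $F(x_n)$ is nonincreasing. Inserting it in (1.7), using convexity and summing, we obtain the estimate. □

**Lemma 1.3** (cf. Shamir and Zhang [14]) *If $n\ge1$ and $D(x_k,x_{k+1})\le\tau\omega$ for $0\le k\le n$, then for all $z\in X$,*

$$D(z,x_n)+n\tau\bigl(F(x_n)-F(z)\bigr)\le D(z,0)+n\tau\omega(3+2\log n).$$

*Proof* By (1.7) and convexity,

$$\tau\bigl(F(x_i)-F(z)\bigr)\le D(z,x_i)-D(z,x_{i+1})+\tau\omega,\quad 0\le i\le n.\tag{1.9}$$

Let $m_k$ be the mean of $F(x_k),\dots,F(x_n)$. Summing (1.9) over $k\le i\le n$ with $z=x_k$ gives $m_k\le F(x_k)+\omega$. Therefore $m_{k+1}\le m_k+\omega/(n-k)$ for $k<n$, and $F(x_n)=m_n\le m_0+\omega(1+\log n)$. Equivalently,
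$$nF(x_n)\le\sum_{i<n}F(x_i)+(n+1)\omega(1+\log n).$$
It remains to sum (1.9) over $i<n$. □

**Lemma 1.4** (Moreau [15]) *Let $A\in\mathcal P(H)$ be $L$-Lipschitzian and $0<\tau\le1/L$. Then $I-\tau A=(I+\tau\partial g)^{-1}$ for some proper lower semicontinuous convex function $g$. In particular, $I-\tau A$ is nonexpansive.*

Our aim is to answer the above questions with optimal constants. Theorem 2.1 describes the possible limits, for admissible steps and solution sets lying in a closed hyperplane. Theorem 2.2 compares $\|x_n(t)\|$ with $\|u_t\|$ as $n\to\infty$. Theorem 2.3 replaces (1.5), under the same hypotheses, by an exact description of the possible positions of $x_n$ relative to $u_t$. It turns out that the lower constant $2-\sqrt2$ in (1.5) is the optimal one over all Banach spaces satisfying our assumptions with $p=2$, whereas in Hilbert spaces the optimal constant is $\sqrt{2/3}$.

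## 2 Main results

The minimum norm element of a nonempty closed convex set $S$ is the point $y\in S$ with $\langle jy,z-y\rangle\ge0$ for all $z\in S$. We relax this variational inequality and put

$$V_p(S)=\bigl\{y\in S:\ \langle jy,z-y/q\rangle\ge0,\ \forall z\in S\bigr\}.$$

**Theorem 2.1**

(i) *Let $A\in\mathcal P(X)$, $S=A^{-1}0\ne\emptyset$, and let $\tau$ be admissible. Then*

$$\langle jx_n,z-x_n/q\rangle\ge0,\quad\forall z\in S,\ n\ge0.\tag{2.1}$$

*In particular, $\|x_n\|\le q\|x^\dagger\|$. If $\{x_n\}$ converges strongly, its limit belongs to $V_p(S)$.*

(ii) *Let $S$ be a nonempty closed convex subset of a closed affine hyperplane, let $y\in V_p(S)$, and let $\varepsilon>0$. There exists $A\in\mathcal P(X)$ with $A^{-1}0=S$ such that every $\tau\in(0,1]$ is admissible and, for every such $\tau$, the sequence $\{x_n\}$ converges strongly to a point within $\varepsilon$ of $y$.*

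*The mapping in* (ii) *is coercive if $S$ is bounded. If $X=H$, it is Lipschitzian on bounded sets, and it is nonexpansive if also $p=2$.*

Part (i) is the usual Fejér monotonicity. The substance of the theorem is (ii), which rests on the next lemma. The idea of turning a trajectory around a minimizer, with almost no loss of distance to it, comes from the Hilbert space examples of Baillon [16] and Hundal [17] (see also [18]). Here we carry it out along a level curve of $D$ for an arbitrary norm.

**Lemma 2.1** *Let $S$, $y$ and $\varepsilon$ be as in Theorem* 2.1(ii). *There are constants $\delta,\nu,B>0$ and a convex function $\Gamma$, with $\Gamma'\in\mathcal P(X)$, such that*

$$\Gamma=0\ \text{on }S,\qquad\Gamma\ge\nu d_S^p,\qquad\|\Gamma'\|^q\le B\,\Gamma,\tag{2.2}$$

*and the following holds. If $0<\tau\le\delta$, $v\in X^*$ and $\|v\|\le\delta$, then the process* (1.3) *for $A=\Gamma'-v$ satisfies $\|jx_N-jy\|<\varepsilon$ for some $N$ with $N\tau\le1/\delta$.*

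*If $X=H$, then $\Gamma'$ is Lipschitzian on bounded sets, and on all of $H$ when $p=2$.*

*Proof* Let $P_S$ be the metric projection. The convex function $d_S^p$ lies below $\|\cdot-P_Sx\|^p$ and agrees with it at $x$. Hence it has the Gateaux derivative $p\,j(x-P_Sx)$, of norm $p\,d_S(x)^{p-1}$. If $y=0$, we take $\Gamma=d_S^p$ and $N=0$.

Let $y\ne0$. Choose $h\ne0$ and $\beta\le0$ with $\langle h,\cdot\rangle=\beta$ on $S$, and put $E=\operatorname{span}\{jy,h\}$. We first construct a convex function $G\ge0$, vanishing on $S$, whose derivative takes values in $E$, such that every $C^1$ solution $w:[0,\infty)\to E$ of

$$\dot w=-G'(j^{-1}w),\qquad w(0)=0,\tag{2.3}$$

has a limit $w_\infty$ with $\|w_\infty-jy\|<\varepsilon$. Uniqueness for (2.3) is not needed.

If $\dim E=1$, take $G(x)=(\|y\|^p-\langle jy,x\rangle)_+^p$. Then $w=a\,jy$, where $\dot a$ is a fixed positive multiple of $(1-a^{q-1})_+^{p-1}$, so that $a\to1$. In Steps 1 to 3 we assume $\dim E=2$. Functions on $X$ are evaluated at $x=j^{-1}w$ whenever we speak of a point $w\in E$.

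*Step 1: the target.* Put
$$\xi(x)=\langle jy,x\rangle-\|y\|^p/q,\qquad\eta(x)=\langle h,x\rangle-\beta.$$
On $S$ we have $\xi\ge0$ and $\eta=0$. Also $\xi(0)<0\le\eta(0)$ and $\xi(y)>0$. Choose $z_0$ with $\xi(z_0)=\eta(z_0)=0$, and define

$$\Psi(w)=\|w\|^q/q-\langle w,z_0\rangle\quad(w\in E),\qquad Q=\{w\in E:\Psi(w)\le0\}.$$

The function $\Psi$ is strictly convex and $C^1$, and $Q$ is compact. Since $\Psi(0)=\Psi(jy)=0$, we have $\min\Psi<0$. The partial derivatives of $\Psi$ in the directions $jy$ and $h$ are $\xi$ and $\eta$.

The only point of $E$ with $\Psi=0$, $\eta=0$ and $\xi\ge0$ is $jy$. Indeed, let $w=a\,jy+bh$ be another one. Strict convexity at $jy$ gives $(a-1)\xi(y)<0$, while strict convexity at $w$ gives $(1-a)\xi(j^{-1}w)<0$. These inequalities are incompatible. By compactness we can therefore fix $\gamma>0$ such that

$$w\in Q,\quad\Psi(w)\ge-\gamma,\quad\eta=\gamma\xi,\quad\xi\ge0\quad\Longrightarrow\quad\|w-jy\|<\varepsilon.\tag{2.4}$$

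*Step 2: the potential.* Define the affine functions

$$\lambda_0=\eta-\gamma\xi,\qquad\lambda_1=\xi(0)\eta-\eta(0)\xi,\qquad\lambda_s=(1-s)\lambda_0+s\lambda_1\quad(0\le s\le1).$$

They vanish at $z_0$ and are nonpositive on $S$, and $\lambda_0(0)>0=\lambda_1(0)$. The linear parts $\lambda_0',\lambda_1'$ form a basis of $E$, since their determinant relative to $jy,h$ is $\lambda_0(0)$. For an integer $k\ge1$, let $d\mu=(k+1)s^k\,ds$ and

$$G=\int_0^1(\lambda_s)_+^p\,d\mu,\qquad W=\int_0^1(\lambda_s)_+^{p-1}\,d\mu.$$

Since $\int(1-s)\,d\mu=1/(k+2)$, we have $G(0)\le\lambda_0(0)^p/k$. We claim that

$$G\le W\Bigl(G^{1/p}+\frac pk|\lambda_0-\lambda_1|\Bigr)\quad\text{on }X.\tag{2.5}$$

If $\lambda_0\ge\lambda_1$, integration by parts gives $G\le(\lambda_1)_+^p+p(\lambda_0-\lambda_1)W/(k+1)$. Here $\lambda_s\ge\lambda_1$, so $(\lambda_1)_+^{p-1}\le W$ and $(\lambda_1)_+\le G^{1/p}$. If $\lambda_0<\lambda_1$, then $G\le(\lambda_1)_+W$ and
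$$\lambda_1=\int\lambda_s\,d\mu+\frac{\lambda_1-\lambda_0}{k+2}\le G^{1/p}+\frac{|\lambda_0-\lambda_1|}k.$$
This proves (2.5) in both cases.

*Step 3: the trajectories.* Let $w$ solve (2.3), and put $x(t)=j^{-1}w(t)$. The function $G(x(t))$ is nonincreasing. Otherwise, by continuity, there would be $t_0<t_1$ with $G(x(t))>G(x(t_0))$ on $(t_0,t_1]$. On that interval,
$$\frac d{dt}D\bigl(x(t_0),x(t)\bigr)=-\bigl\langle G'(x(t)),x(t)-x(t_0)\bigr\rangle\le G(x(t_0))-G(x(t))<0,$$
contrary to $D\ge0$.

Next,
$$\frac d{dt}\Psi(w)=-\langle G'(x),x-z_0\rangle=-pG(x),$$
so $w$ stays in $Q$. Write $w=-a\lambda_0'-b\lambda_1'$. Then $\dot a,\dot b\ge0$ and $\dot a+\dot b=pW$. Consequently $w$ has a limit $w_\infty$, and $\int_0^\infty W\,dt$ is bounded independently of $k$. By (2.5), the bound on $G(0)$ and the compactness of $Q$,

$$0\le-\Psi(w(t))\le p\int_0^\infty G\,dt\le Ck^{-1/p},\tag{2.6}$$

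where $C$ depends neither on $k$ nor on the solution. In particular, $G=0$ at $w_\infty$.

The derivative of $\Psi$ does not vanish on the compact set $\{w\in Q:\Psi(w)\ge\frac12\min\Psi\}$. Hence $|\lambda_0|+|\lambda_1|\ge2c$ on that set, for some $c>0$ independent of $k$. Fix $k$ so large that
$$Ck^{-1/p}\le\min\{\gamma,\tfrac12|\min\Psi|\}\quad\text{and}\quad G(0)<c^p.$$

The function $\max\{\lambda_0,\lambda_1\}$ is positive at $t=0$, and $\dot w=0$ wherever it is nonpositive. It therefore stays nonnegative. If $\lambda_0=\lambda_1$ at some time, their common value is thus at least $c$. Then $G\ge c^p>G(0)$, which is impossible. It follows that $\lambda_0>\lambda_1$ and $\lambda_0\ge0$ at all times.

Since $G=0$ at $w_\infty$, we obtain $\lambda_0=0\ge\lambda_1$ there. This means that $\eta=\gamma\xi$ and $\lambda_1=-\lambda_0(0)\xi\le0$. Now (2.4) and (2.6) give $\|w_\infty-jy\|<\varepsilon$.

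*Step 4: discretization.* For both values of $\dim E$, the derivative $G'$ is Lipschitzian on bounded sets, and on all of $X$ if $p=2$. For some constant $C_1$, it satisfies
$$\|G'(x)\|\le C_1G(x)^{1/q},\qquad\|G'(x)\|\le C_1(1+\|jx\|).$$
We claim that there is $\delta_0>0$ such that every sequence with

$$x_0=0,\quad jx_{n+1}=jx_n-\tau\bigl(G'(x_n)+v_n\bigr),\quad0<\tau\le\delta_0,\quad\|v_n\|\le\delta_0(1+\|jx_n\|)$$

satisfies $\|jx_N-jy\|<\varepsilon$ for some $N$ with $N\tau\le1/\delta_0$.

If not, take a counterexample for each $\delta_0=1/i$, and interpolate the points $jx_n$ linearly at the times $n\tau$. Since $1+\|jx_n\|\le e^{(C_1+1)n\tau}$, these curves are uniformly bounded and uniformly Lipschitzian on bounded intervals. Their distance from the finite dimensional space $E$ tends to zero locally uniformly. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly in $X^*$. The limit solves (2.3), because $G'\circ j^{-1}$ is uniformly continuous on bounded sets. It stays at distance at least $\varepsilon$ from $jy$, which is a contradiction.

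Finally, put $\delta=\delta_0/2$ and $\Gamma=G+\nu d_S^p$, where $\nu>0$ is so small that $\nu p\,d_S(x)^{p-1}\le\delta(1+\|jx\|)$ on $X$. The claim gives the assertion on the process. The bounds on $G'$ and on the derivative of $d_S^p$ give (2.2). The last assertion holds because $I-P_S$ is nonexpansive in $H$. □

*Proof of Theorem 2.1* (i) For $z\in S$ we have $\langle Ax_n,x_n-z\rangle\ge F(x_n)-\min F$. By (1.7) and admissibility, $D(z,x_n)\le D(z,0)$, which is (2.1). If $x_n\to y$, then $jx_n\rightharpoonup jy$ and $Ax_n\rightharpoonup Ay$. Passing to the limit in (1.3) and (2.1) gives $y\in V_p(S)$.

(ii) Apply Lemma 2.1 with a number $\varepsilon'>0$ in place of $\varepsilon$. Put $A=\sigma\Gamma'$, where $0<\sigma\le\delta$ and $KB\sigma^{q-1}\le1/2$. Then $A^{-1}0=S$. For $\tau\le1$, (1.8) and (2.2) give $D(x_n,x_{n+1})\le\frac12\tau\sigma\Gamma(x_n)$. Thus $\tau$ is admissible, and

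$$D(z,x_{n+1})\le D(z,x_n)-\tfrac12\tau\sigma\Gamma(x_n),\quad\forall z\in S.$$

It follows that $\{x_n\}$ is bounded and $d_S(x_n)\to0$. Put $z_n=P_Sx_n$. By (1.6),
$$\sup_{m\ge n}\frac\alpha p\|z_n-x_m\|^p\le D(z_n,x_n)\to0,$$
so $\{x_n\}$ is a Cauchy sequence. For $m\ge N$, (1.6) and (1.2) give
$$\frac\alpha p\|y-x_m\|^p\le D(y,x_N)\le\alpha^{1-q}(\varepsilon')^q.$$
The limit is therefore within $\varepsilon$ of $y$ if $\varepsilon'$ is small.

For bounded $S$, coercivity follows from $\langle Ax,x\rangle\ge\sigma(\nu d_S(x)^p-\Gamma(0))$. If $X=H$ and $p=2$, decreasing $\sigma$ makes $A$ nonexpansive. □

**Corollary 2.1** *Let $\dim X\ge2$. Consider all $A\in\mathcal P(X)$ with $S\neq\emptyset$ and $x^\dagger\ne0$, and all admissible $\tau$ for which* (1.3) *has a strong limit $y$. Then*

$$\sup\frac{\|y\|}{\|x^\dagger\|}=\frac p{p-1},\qquad\text{and always}\quad\delta_X\Bigl(\frac{\|y-x^\dagger\|}{q\|x^\dagger\|}\Bigr)\le\frac1p.$$

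*Proof* For $u\ne0$, the segment $S=[u,qu]$ lies in a closed hyperplane, and $qu\in V_p(S)$. Theorem 2.1 gives the equality. The inequality follows from $\|y\|\le q\|x^\dagger\|$ and $\|(y+x^\dagger)/2\|\ge\|x^\dagger\|$. □

We turn to finite times. Put

$$C_p=\bigl(1+q^{p-1}\bigr)^{1/(p-1)},\qquad\pi(r)=r+r^{p-1}-r^p/q.$$

The function $\pi$ increases strictly from $0$ to $1+1/p$ on $[0,1]$. Let $c_p\in(0,1)$ be the root of $\pi(c_p)=1$. Thus $c_2=2-\sqrt2$ and $C_2=3$.

**Theorem 2.2** *For every $A\in\mathcal P(X)$ and $t>0$,*

$$c_p\|u_t\|\le\liminf_{n\to\infty}\|x_n(t)\|\le\limsup_{n\to\infty}\|x_n(t)\|\le C_p\|u_t\|.\tag{2.7}$$

*The constant $C_p$ is optimal in each space $X$ of dimension at least two. The constant $c_p$ is the largest one valid in all spaces satisfying our assumptions, and already in all two-dimensional ones.*

The extremal examples come from the following lemma.

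**Lemma 2.2** *Let $\dim X\ge2$, $\|u\|=1$, $\theta\ne0$ and $R=\{u+s\theta:s\ge0\}$. Let $y\in R$ satisfy $\langle jy,u\rangle=\|y\|^p/q$, and let $\kappa,\varepsilon>0$. Then Lemma* 2.1 *applies with $S=R$. For the resulting $\Gamma$, all large $M$, and then all large $n$, the mapping $A=M\Gamma'-\kappa ju$ satisfies $u_{1/\kappa}=u$ and*

$$\langle jx_n(1),\theta\rangle\ge\langle jy+\kappa ju,\theta\rangle-2\varepsilon\|\theta\|.\tag{2.8}$$

*Proof* The ray $R$ lies in a closed hyperplane. We have $y=u+s\theta$ with $s>0$ and $s\langle jy,\theta\rangle=\|y\|^p/p\ge0$. Hence $y\in V_p(R)$. Since $\Gamma'(u)=0$, we have $u_{1/\kappa}=u$.

The process for $A$ with step $1/n$ is the process for $\Gamma'-\kappa ju/M$ with step $M/n$. If $M\delta\ge\max\{1,\kappa,\kappa/\varepsilon\}$ and $n\ge M/\delta$, there is $N\le n/(M\delta)$ with $\|jx_N-jy\|<\varepsilon$. Letting $s\to\infty$ in
$$0=\Gamma(u+s\theta)\ge\Gamma(x)+\langle\Gamma'(x),u+s\theta-x\rangle$$
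shows that $\langle\Gamma'(x),\theta\rangle\le0$ for all $x$. Therefore
$$\langle jx_n,\theta\rangle\ge\langle jx_N,\theta\rangle+(1-N/n)\kappa\langle ju,\theta\rangle,$$
which gives (2.8). □

*Proof of Theorem 2.2* If $u_t=0$, then $A0=0$ and all iterates vanish. Otherwise, replace $A$ by $x\mapsto t\|u_t\|^{1-p}A(\|u_t\|x)$. We may thus assume that $t=1$, $\tau=1/n$, and that $u=u_1$ satisfies $\|u\|=1$ and $Au=-ju$. Put
$$\omega=K\tau^{q-1}\sup\{\|Ax\|^q:\|x\|\le C_p+1\}.$$

*The upper bound.* Define
$$\phi(\sigma)=\frac1p-\sigma+\frac{\sigma^q}q,\qquad\sigma_k=q^{p-1}+k\tau\bigl(1+(p-1)\omega\bigr).$$
The function $\phi$ is convex and strictly increasing on $[1,\infty)$. Moreover,
$$D(u,x)\ge\phi(\|x\|^{p-1}),\qquad D(u,0)=\phi(\sigma_0),\qquad\phi'(\sigma_k)=\sigma_k^{q-1}-1\ge\frac1{p-1}.$$
Take $n$ so large that $\sigma_n^{q-1}\le C_p+1$. We show by induction that $D(u,x_k)\le\phi(\sigma_k)$ for $k\le n$.

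This inequality implies $\|x_k\|\le\sigma_k^{q-1}$, and hence $D(x_k,x_{k+1})\le\tau\omega$ by (1.8). By monotonicity, $\langle Ax_k,x_k-u\rangle\ge1-\|x_k\|$. Thus (1.7) yields
$$D(u,x_{k+1})\le\phi(\sigma_k)+\tau\phi'(\sigma_k)+\tau\omega\le\phi(\sigma_k)+(\sigma_{k+1}-\sigma_k)\phi'(\sigma_k)\le\phi(\sigma_{k+1}).$$
This completes the induction. In particular, $\|x_n\|\le\sigma_n^{q-1}\to C_p$.

*The lower bound.* Lemma 1.3 now applies, and $\omega\log n\to0$. Hence

$$D(u,x_n)+F(x_n)-F(u)\le\frac1p+o(1).\tag{2.9}$$

We have $F(x_n)-F(u)\ge1-\langle ju,x_n\rangle\ge1-\|x_n\|$ and $D(u,x_n)\ge\phi(\|x_n\|^{p-1})$. Therefore $\pi(\|x_n\|)\ge1-o(1)$, and $\liminf\|x_n\|\ge c_p$.

*Optimality of $C_p$.* Apply Lemma 2.2 with $\theta=u$, $y=qu$ and $\kappa=1$. It gives $\|x_n(1)\|^{p-1}\ge q^{p-1}+1-2\varepsilon$ for all large $n$.

*Optimality of $c_p$.* On $\mathbb R^2$ consider the norms
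$$\|x\|_{(i)}^2=(1-1/i)\|x\|_{2i}^2+\|x\|_2^2/i,\quad i\ge2.$$
They are smooth and their squares are strongly convex, so each satisfies (1.1). They converge to $\|\cdot\|_\infty$. Suppose that the lower bound in (2.7) holds for all of them with a constant $c$.

Fix $r\in(c_p,1)$, and put $u=(1,0)$ and $\theta=(r-1,r)$. The convex functions $\psi_i(s)=\|u+s\theta\|_{(i)}^p/p$ converge locally uniformly to $\psi(s)=\|u+s\theta\|_\infty^p/p$. Their derivatives converge wherever $\psi$ is differentiable. We have

$$\psi(1)=r^p/p,\quad\psi'(0)=r-1,\quad\psi'_-(1)=(r-1)r^{p-1},\quad\psi'_+(1)=r^p.$$

The function
$$s\psi_i'(s)-\psi_i(s)=D(u,u+s\theta)-1/p$$
is continuous and strictly increasing for $s\ge0$. Its limit as $i\to\infty$ is negative just to the left of $1$ and positive just to the right. For large $i$ it therefore has a zero $s_i$, and $s_i\to1$. The point $y_i=u+s_i\theta$ satisfies the hypothesis of Lemma 2.2, and

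$$m_i:=\langle jy_i+ju,\theta\rangle=\frac{\psi_i(s_i)}{s_i}+\psi_i'(0)\ \longrightarrow\ \frac{r^p}p+r-1>\psi'_-(1).\tag{2.10}$$

The last inequality is equivalent to $\pi(r)>1$.

Fix a large $i$ and use Lemma 2.2 with $\kappa=1$. By (2.8) and (2.9), every cluster point $x$ of $\{x_n(1)\}$ satisfies $c\le\|x\|_{(i)}\le C_p$ and

$$\langle jx,\theta\rangle\ge m_i-2\varepsilon\|\theta\|_{(i)},\qquad D(u,x)+M\Gamma(x)\le\frac1p+\langle ju,x-u\rangle.$$

Let $M\to\infty$ and then $\varepsilon\to0$, passing to subsequences. We obtain a point $u+\bar s_i\theta\in R$, of norm at least $c$, with $\psi_i'(\bar s_i)\ge m_i$. Since $\langle ju,\theta\rangle<0$, it also satisfies $D(u,u+\bar s_i\theta)\le1/p$, that is, $\bar s_i\le s_i$.

By (2.10), for each fixed $s\in(0,1)$ we have $\psi_i'(s)<m_i$, and hence $\bar s_i>s$, for large $i$. Thus $\bar s_i\to1$ and $c\le\|u+\theta\|_\infty=r$. Letting $r\downarrow c_p$ completes the proof. □

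**Remark 2.1** We have $1-1/p\le c_p$ and $C_p\le(1+e)^{1/(p-1)}$. In the normalization of the proof, (2.9) also gives $\langle ju,x_n\rangle\ge1-1/p-o(1)$. By uniform convexity,
$$\limsup_{n\to\infty}\|x_n(t)-u_t\|\le\varepsilon_p\|u_t\|,$$
where $\varepsilon_p$ depends only on $X$ and $p$, and $\varepsilon_p\to0$ as $p\to\infty$. For large $p$ and vanishing step size, the process therefore follows the whole regularization path, uniformly in $A$ and $t$.

**Remark 2.2** Potentiality is essential for the lower bound. On $\mathbb C=\mathbb R^2$ with $p=2$, the monotone mapping $Ax=2\pi\mathrm i(x-1)$ has $x_n(1)\to0$ and $u_1\ne0$.

In Hilbert spaces we can determine the position of the iterate, and not only its norm. For $u\in H$ and $\kappa>0$, let

$$\Lambda(u,\kappa)=\bigl\{x\in H:\ \|x-u\|^2\le\|u\|\,\|x-u\|+\kappa(u,x-u)\bigr\}.$$

For $u\neq0$, a point $x\ne u$ belongs to this set when $\|x-u\|\le\|u\|(1+\kappa\cos\varphi)$, where $\varphi$ is the angle between $x-u$ and $u$. Thus $\Lambda(u,\kappa)$ is a solid of revolution bounded by a limaçon of Pascal. For $\kappa=1$ the curve is a cardioid with cusp $u$.

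**Theorem 2.3** *Let $X=H$ and $p=2$.*

(i) *If $A\in\mathcal P(H)$ is $L$-Lipschitzian and $0<\tau\le1/L$, then*

$$x_n\in\Lambda(u_t,n\tau/t),\quad\forall n\ge1,\ t>0.$$

(ii) *Let $\dim H\ge2$, $u\ne0$ and $\kappa>0$. As $A,\tau,n,t$ range over all data in* (i) *with $u_t=u$ and $n\tau/t=\kappa$, the points $x_n$ form a dense subset of $\Lambda(u,\kappa)$.*

Part (i) depends on the following inequality for the implicit process. When $g(y_k)\ge g(z)$ it can be deduced from an estimate of Güler [19]. We need it for every $z$.

**Lemma 2.3** *Let $g$ be a proper lower semicontinuous convex function on $H$. Let $y_{k+1}=(I+\tau_k\partial g)^{-1}y_k$ with $\tau_k>0$, and put $t_k=\tau_0+\dots+\tau_{k-1}$. Then, for $z\in\operatorname{dom}g$ and $k\ge1$,*

$$\|y_k-z\|^2+t_k\bigl(g(y_k)-g(z)\bigr)\le\|y_0-z\|\,\|y_k-z\|.\tag{2.11}$$

*Proof* Write $\rho=\|y_0-z\|$ and $\Delta_k=g(y_k)-g(z)$. For a given $k$, put $a=\|y_k-z\|$, $b=\|y_{k+1}-z\|$, $\tau=\tau_k$ and $t=t_k$. Since $(y_k-y_{k+1})/\tau\in\partial g(y_{k+1})$,

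$$\tau\Delta_{k+1}\le ab-b^2,\qquad\tau(\Delta_k-\Delta_{k+1})\ge\|y_k-y_{k+1}\|^2\ge(a-b)^2.$$

For $k=0$, the first inequality is (2.11) with index $1$.

Assume (2.11) for some $k\ge1$. The next case is trivial if $b=0$. Otherwise put $m=\Delta_{k+1}/b$ and $v=(a-b)/\tau$, so that $m\le v$. We must show that
$$\mathcal E:=b+(t+\tau)m\le\rho.$$
Since $\mathcal E\le a+tv$, we may assume $a+tv>0$. Then $a>0$, because $a=0$ implies $v<0$. By the induction hypothesis,

$$a\rho\ge a^2+t\Delta_k\ge a^2+t(bm+\tau v^2)=a\mathcal E+\tau(v-m)(a+tv)\ge a\mathcal E.$$

Dividing by $a$ completes the induction. □

*Proof of Theorem 2.3* (i) Let $g$ be given by Lemma 1.4. Put
$$u=u_t,\qquad b=-\tau Au=\tau u/t,\qquad z=(I-\tau A)u=u+b,\qquad d=x_n-z.$$
Then $Au\in\partial g(z)$ and $\|x_1-z\|\le\|u\|$. Apply Lemma 2.3 to $x_1,\dots,x_n$, and use $g(x_n)-g(z)\ge(Au,d)$. This gives

$$\|d\|^2-(n-1)(b,d)\le\|u\|\,\|d\|,\tag{2.12}$$

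which also holds for $n=1$. Since $x_n-u=d+b$, we have to prove that
$$\|d+b\|^2-n(b,d+b)\le\|u\|\,\|d+b\|.$$
This is clear if $d=0$ or $d+b=0$. Otherwise put $e_0=d/\|d\|$ and $e_1=(d+b)/\|d+b\|$. The derivative of the norm is monotone, so $(b,e_1)\ge(b,e_0)$. By (2.12),

$$\|d+b\|-n(b,e_1)=(d,e_1)-(n-1)(b,e_1)\le\|d\|-(n-1)(b,e_0)\le\|u\|.$$

(ii) By scaling, assume $\|u\|=1$. The set $\Lambda(u,\kappa)$ is the union of the segments $[u,u+\rho\theta]$, where $\|\theta\|=1$ and $\rho=1+\kappa(u,\theta)>0$. Fix such a $\theta$ and $\varepsilon>0$. Apply Lemma 2.2 with $y=u+\theta$, and consider the potentials

$$F_\mu(x)=M\Gamma(x)+\frac\mu2\|x-u\|^2-\kappa(u,x),\qquad0\le\mu\le M.$$

All of them have $u_{1/\kappa}=u$. Take $n$ as in Lemma 2.2 and larger than a common Lipschitz constant of the mappings $F_\mu'$. Let $x^\mu$ be the $n$th iterate for $F_\mu'$ with $\tau=1/n$.

Part (i) gives $\|x^\mu-u\|\le1+\kappa$, and Lemma 1.2 gives $F_\mu(x^\mu)-F_\mu(u)\le1/2$. Hence

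$$M\nu\,d_R(x^\mu)^2+\frac\mu2\|x^\mu-u\|^2\le\frac12+\kappa(1+\kappa).\tag{2.13}$$

For large $M$, the continuous curve $\mu\mapsto x^\mu$ therefore stays within $\varepsilon$ of the ray $R$ and ends within $\varepsilon$ of $u$. By (2.8), it begins at a point with

$$(x^0-u,\theta)\ge\rho-2\varepsilon.\tag{2.14}$$

By the intermediate value theorem, it passes within $3\varepsilon$ of every point of $[u,u+\rho\theta]$. □

**Corollary 2.2** *Under the hypotheses of Theorem* 2.3(i), *let $u=u_{n\tau}$. Then*

$$2\|x_n-u\|^2+\bigl(\|u\|-\|x_n-u\|\bigr)^2\le\|x_n\|^2.\tag{2.15}$$

*Consequently,*

$$\sqrt{\tfrac23}\,\|u\|\le\|x_n\|\le3\|u\|,\qquad(x_n,u)\ge\tfrac34\|u\|^2,\qquad\|x_n-u\|\le\tfrac1{\sqrt2}\|x_n\|.$$

*If $\dim H\ge2$, none of these four constants can be improved uniformly in $A$, $\tau$ and $n$.*

*Proof* Expanding $\|u+(x_n-u)\|^2$ shows that (2.15) is equivalent to $x_n\in\Lambda(u,1)$. If $u=0$, then $x_n=0$. Otherwise normalize $\|u\|=1$ and put $\rho=\|x-u\|$ for $x\in\Lambda(u,1)$. Then $\rho\le2$ and

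$$\|x\|^2\ge\tfrac23+3\bigl(\rho-\tfrac13\bigr)^2=2\rho^2+(1-\rho)^2,\qquad(x,u)\ge\tfrac34+\bigl(\rho-\tfrac12\bigr)^2.$$

Both are equalities on the cardioid, where $\rho$ takes every value in $[0,2]$. The four constants correspond, in order, to $\rho=1/3$, $2$, $1/2$ and $1$. Their optimality follows from Theorem 2.3(ii). □

## 3 Application to Lipschitzian equations and nonlinear semigroups

Our first application is a valid form, for monotone mappings in Hilbert spaces, of the assertion in [6]. With a constant step and no regularizing term, the process approaches $x^\dagger$ in norm up to a relative error determined by $p$ alone.

**Theorem 3.1** *Let $X=H$ and $p\ge2$. Let $A\in\mathcal P(H)$ be Lipschitzian on bounded sets, with $A^{-1}0\ne\emptyset$. Then every sufficiently small $\tau>0$ is admissible, all weak cluster points of* (1.3) *are solutions, and*

$$\limsup_{n\to\infty}\|x_n-x^\dagger\|\le\frac{\|x^\dagger\|}{\sqrt{p-1}}.$$

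*The constant is optimal if $\dim H\ge2$.*

*Proof* We may assume that $x^\dagger\ne0$ and $\min F=0$. Let $M$ bound both $\|A\|$ and the Lipschitz constant of $A$ on the ball of radius $q\|x^\dagger\|+1$. For $\|x\|\le q\|x^\dagger\|$ we have
$$0\le F(x-Ax/M)\le F(x)-\|Ax\|^2/(2M).$$
We claim that, for all small $\tau$,

$$\|x_n\|\le q\|x^\dagger\|\quad\Longrightarrow\quad D(x_n,x_{n+1})\le\tfrac12\tau F(x_n).\tag{3.1}$$

Put $r=\|x^\dagger\|/2$. By weak compactness, $F$ has a positive minimum on the ball of radius $r$. For $\|x_n\|\le r$, (3.1) thus follows from (1.8).

Now let $\|x_n\|>r$ and $\tau M\le r^{p-1}/2$. All points of the segment $[jx_n,jx_{n+1}]$ have norm at least $r^{p-1}/2$. On this segment, $j^{-1}w=\|w\|^{q-2}w$ has Lipschitz constant at most $\ell=(r^{p-1}/2)^{q-2}$. Therefore
$$D(x_n,x_{n+1})\le\tfrac12\ell\tau^2\|Ax_n\|^2\le\ell M\tau^2F(x_n),$$
and (3.1) follows again.

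By induction, (1.7) and (3.1) give $D(x^\dagger,x_{n+1})\le D(x^\dagger,x_n)-\frac12\tau F(x_n)$ and $\|x_n\|^2\le q(x_n,x^\dagger)$ for all $n$. Hence $\tau$ is admissible and $F(x_n)\to0$, so every weak cluster point is a solution. It follows that $\liminf(x_n,x^\dagger)\ge\|x^\dagger\|^2$. Since $q\le2$ and
$$\|x_n-x^\dagger\|^2\le\|x^\dagger\|^2-(2-q)(x_n,x^\dagger),$$
we obtain the estimate, because $q-1=1/(p-1)$.

For optimality, take orthonormal vectors $u,\theta$, and put $y=u+\sqrt{q-1}\,\theta$ and $S=[u,y]$. Then $x^\dagger=u$ and $y\in V_p(S)$, so Theorem 2.1(ii) applies. □

**Remark 3.1** Let $\Omega$ be a bounded domain and $H=\mathring W^{(1)}_2(\Omega)$. Stationary filtration with a limiting gradient leads to the potential
$$F(x)=\int_\Omega\int_0^{|\nabla x|}k(s)\,ds-\langle f,x\rangle,$$
where the nondecreasing law $k$ vanishes near zero, so that solutions need not be unique. If $k$ is Lipschitzian and $\liminf_{s\to\infty}k(s)/s>0$, then Theorems 2.3 and 3.1 apply. For every $p$, one step of (1.3) consists of one Poisson problem followed by a scalar rescaling.

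The second application concerns the semigroup $T(t)$ generated by $-\partial g$ and the resolvent $J_t=(I+t\partial g)^{-1}$.

**Theorem 3.2** *Let $g$ be a proper lower semicontinuous convex function on $H$, let $x\in\overline{\operatorname{dom}g}$, and let $t>0$. Then*

$$\|T(t)x-z\|^2+t\bigl(g(T(t)x)-g(z)\bigr)\le\|x-z\|\,\|T(t)x-z\|,\quad\forall z\in\operatorname{dom}g,\tag{3.2}$$

*and*

$$\sqrt{\tfrac23}\,\|x-J_tx\|\le\|x-T(t)x\|\le3\|x-J_tx\|.\tag{3.3}$$

*Both constants in* (3.3) *are optimal if $\dim H\ge2$.*

*Proof* The exponential formula states that $J_{t/n}^nx\to T(t)x$ (see [20]). Together with Lemma 2.3 and lower semicontinuity, it gives (3.2).

Translate $x$ to the origin and take $z=u=J_t0$. Since $-u/t\in\partial g(u)$, (3.2) gives $T(t)0\in\Lambda(u,1)$. Now (3.3) follows as in Corollary 2.2.

For optimality, take $g=F_0$ from the proof of Theorem 2.3(ii), with $\kappa=1$. Its derivative is Lipschitzian, so the Euler approximations $x_n(1)$ converge to $T(1)0$. This point therefore satisfies (2.13) with $\mu=0$ and (2.14), and it belongs to $\Lambda(u,1)$. Letting $M\to\infty$ and then $\varepsilon\to0$, we approach the point $u+\rho\theta$ of the cardioid. The choices $\rho=1/3$ and $\rho=2$ give the two constants. □

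## 4 Conclusion

For bounded monotone potential mappings and admissible steps, the Krasnoselskii process started at the origin obeys a relaxed form of the variational inequality defining the minimum norm solution. When the solution set lies in a closed hyperplane, this inequality describes the closure of the set of possible limits. In dimension at least two, the largest possible loss in norm is the factor $p/(p-1)$, whatever the geometry of the space. At finite times we have obtained optimal comparisons with Tikhonov regularization: for vanishing steps over the Banach spaces satisfying (1.1), and for Lipschitzian mappings with $\tau\le1/L$ in Hilbert spaces with $p=2$.

We have not determined the limit set for solution sets contained in no hyperplane, the best lower constant in an individual non-Hilbert space, or the attainable region for a fixed number of steps.

## References

1. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
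2. Cioranescu, I: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer Academic, Dordrecht (1990)
3. Krasnoselskii, MA: Two observations about the method of successive approximations. Usp. Mat. Nauk **10**, 123-127 (1955)
4. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
5. Saddeek, AM, Ahmed, SA: Iterative solution of nonlinear equations of the pseudo-monotone type in Banach spaces. Arch. Math. (Brno) **44**, 285-293 (2008)
6. Saddeek, AM: On the convergence of a generalized modified Krasnoselskii iterative process for generalized strictly pseudocontractive mappings in uniformly convex Banach spaces. Fixed Point Theory Appl. **2016**, 60 (2016)
7. Schöpfer, F, Louis, AK, Schuster, T: Nonlinear iterative methods for linear ill-posed problems in Banach spaces. Inverse Probl. **22**, 311-329 (2006)
8. Suggala, AS, Prasad, A, Ravikumar, P: Connecting optimization and regularization paths. In: Advances in Neural Information Processing Systems, vol. 31 (2018)
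9. Dauber, A, Feder, M, Koren, T, Livni, R: Can implicit bias explain generalization? Stochastic convex optimization as a case study. In: Advances in Neural Information Processing Systems, vol. 33 (2020)
10. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080-1086 (1966)
11. Wu, J, Bartlett, PL, Telgarsky, M, Yu, B: Benefits of early stopping in gradient descent for overparameterized logistic regression. In: Proceedings of the 42nd International Conference on Machine Learning (2025)
12. Brézis, H: Interpolation classes for monotone operators. In: Partial Differential Equations and Related Topics. Lecture Notes in Mathematics, vol. 446. Springer, Berlin (1975)
13. Bauschke, HH, Bolte, J, Teboulle, M: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330-348 (2017)
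14. Shamir, O, Zhang, T: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning, pp. 71-79 (2013)
15. Moreau, JJ: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273-299 (1965)
16. Baillon, JB: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369-376 (1978)
17. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
18. Bauschke, HH, Tung, TT: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
19. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
20. Brézis, H: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert. North-Holland, Amsterdam (1973)
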